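# ON THE IMPLICIT BIAS OF MOMENTUM FOR DIAGONAL LINEAR NETWORKS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a diagonal linear network, the continuous versions of heavy-ball (HB) and Nesterov's accelerated gradient method (NAG) select an interpolator by minimizing a hyperbolic entropy at a reduced initialization scale, up to second order in the learning rate $\eta$. The original derivation of this result constructs a time-varying mirror potential and discards remainders formally. We give a short proof that needs neither a mirror flow nor a differential equation for the predictor. The logarithmic derivative of each weight satisfies a Riccati equation, and substituting this equation into itself once produces the claimed formula. One Lyapunov estimate bounds the remainder by $\mathcal O(\eta^2)$ over the whole infinite trajectory. The proof covers biased and unbiased initialization and corrects a sign in the original statement.

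## 1 INTRODUCTION

For an over-parameterized model, the training problem

$$\min_\beta L(\beta) \tag{1}$$

has many solutions, and the *implicit bias* of an algorithm describes which one it finds. For diagonal linear networks, gradient flow (GF) finds the minimizer of a hyperbolic entropy whose scale is set by the initialization (Woodworth et al., 2020; Azulay et al., 2021).

The manuscript *On the Role of Momentum in the Implicit Bias of Gradient Descent for Diagonal Linear Networks*, which we call the *source paper*, extends this description to HB (Polyak, 1964) and NAG (Nesterov, 1983). Its main theorem says that, when terms of order $\eta^2$ are neglected, momentum shrinks the scale by the exponential of an integral of squared gradients. Its proof derives a second-order equation for the predictor and then builds a potential that turns this equation into a mirror flow. This leads us to ask:

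**(Q):** *Can the implicit bias of momentum be read directly from the equations for the weights?*

**Our contribution.** We answer (Q) with a self-contained proof that rests on two facts.

- The weights stay in a fixed compact set away from the coordinate hyperplanes, uniformly in time and in small $\eta$ (Proposition 1).
- The logarithm of each weight has an explicit expansion in $\eta$, whose remainder is bounded by one integration by parts (Proposition 2).

Each coordinate of the predictor has two weights. Adding their expansions gives the reduced scale, and subtracting them gives the optimality condition. This proves the theorem, with an actual bound on the neglected terms.

**Organization.** Section 2 fixes the setting. Section 3 states the theorem and the supporting propositions, and Section 4 concludes. The Appendix compares the argument with earlier ones and contains all proofs.

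### RELATED WORKS

Gunasekar et al. (2018) identified implicit bias by checking an optimality condition at the limit. Woodworth et al. (2020) did this for diagonal networks, writing the GF weights as exponentials and arriving at the hyperbolic entropy of Ghai et al. (2020). Our last step follows theirs. Pesme et al. (2021) found a reduction of the scale for stochastic gradient flow.

The momentum flow studied here is due to Kovachki & Stuart (2021). The result of the source paper is also presented in Lyu et al. (2025a), but our equation references and our comment on the sign concern only the manuscript. The closest other work is Papazov et al. (2024), who express the limiting scale exactly through logarithmic derivatives of the weights. The use of these variables for momentum is theirs. Lyu et al. (2025b) treat a different, first-order model of HB. Zhang & Peyré (2026) use energy dissipation to keep heavy-ball trajectories of two-layer linear networks non-degenerate.

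Our tools are classical. The Lyapunov function is the relative entropy familiar from mirror descent (Nemirovski & Yudin, 1983). We add an inertial correction to it, as Alvarez (2000) does for the squared distance. Iterating a Riccati equation is the Liouville–Green, or WKB, device (Olver, 1974).

## 2 PRELIMINARIES

**Notations.** Products, quotients, powers, inequalities and scalar functions of vectors are componentwise. The inner product is $a^Tb$, the Euclidean norm is $\|a\|$, and dots denote time derivatives.

**HB and NAG flow.** For a fixed momentum factor $\mu\in(0,1)$, the flow is

$$\alpha\ddot\beta+\dot\beta+\frac{\nabla_\beta L}{1-\mu}=0, \tag{2}$$

where $\alpha=\frac{\eta(1+\mu)}{2(1-\mu)}$ for HB and $\alpha=\frac{\eta(1-\mu+2\mu^2)}{2(1-\mu)}$ for NAG. A second-order equation also needs an initial velocity. We allow

$$\dot\beta(0)=-\kappa\,\frac{\nabla_\beta L(\beta(0))}{1-\mu}+\mathcal O(\eta)\qquad\text{for any fixed }\kappa\in\mathbb R. \tag{3}$$

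The source paper assumes this form implicitly, in its Eqs. (20) and (50). It includes a start from rest ($\kappa=0$), a start at the rescaled GF velocity ($\kappa=1$), and the choice made by Kovachki & Stuart (2021).

Constants in $\mathcal O(\cdot)$ may depend on the data, $\mu$, $\beta(0)$, $\kappa$ and the constant in Eq. (3). They *never depend on $\eta$ or on time*. Since $\alpha$ is a fixed positive multiple of $\eta$, orders in $\alpha$ and in $\eta$ agree.

**Over-parameterized regression.** Let $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $L(\theta)=\frac1{2n}\|X\theta-y\|^2$. We assume that some $\theta^*$ satisfies $X\theta^*=y$. The row space $V=(\ker X)^\perp$ of $X$ contains every gradient $\nabla_\theta L$.

**Diagonal linear networks.** The weights are $\beta=(u,v)\in\mathbb R^{2d}$ and the predictor is $\theta=u^2-v^2$. The initialization scale is $\xi=|u(0)v(0)|$. We take $\xi>0$, which is needed for the theorem's formulas to be defined. Changing the sign of a weight preserves Eqs. (2) and (3), $\theta$ and $\xi$, so we may assume $\beta(0)>0$. For this model Eq. (2) reads

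$$\alpha\ddot\beta+\dot\beta+h\beta=0,\qquad h=(g,-g),\qquad g=\frac{2\nabla_\theta L(\theta)}{1-\mu}\in V. \tag{4}$$

## 3 IMPLICIT BIAS OF HB AND NAG FLOW

**Implicit bias of GF.** For a scale $\zeta\in(0,\infty)^d$, the hyperbolic entropy and its gradient are

$$Q_\zeta(\theta)=\frac14\sum_{j=1}^d\left[\theta_j\operatorname{arcsinh}\frac{\theta_j}{2\zeta_j}-\sqrt{4\zeta_j^2+\theta_j^2}+2\zeta_j\right],\qquad \nabla Q_\zeta(\theta)=\frac14\operatorname{arcsinh}\frac{\theta}{2\zeta}.$$

In particular, $Q_\zeta$ is strictly convex. For comparison, GF selects the interpolator that minimizes $Q_\xi(\theta)-\theta^T\mathcal R^{\rm GF}$, where

$$\mathcal R^{\rm GF}=\frac14\operatorname{arcsinh}\frac{\theta(0)}{2\xi}.$$

### 3.1 THE IMPLICIT BIAS THEOREM

**Theorem 1** (Implicit bias of HB and NAG flow). *Let $\eta>0$ be sufficiently small, let $(u,v)$ follow Eqs. (2) and (3), and suppose that $\theta(t)$ converges to an interpolator $\theta(\infty)$. Define*

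$$\phi(t)=\frac{8}{(1-\mu)^2}\int_0^t\big(\nabla_\theta L(\theta(s))\big)^2ds,\qquad \bar\xi(\infty)=\xi\,e^{-\alpha\phi(\infty)},$$

$$\mathcal R=\frac14\operatorname{arcsinh}\left(\frac{\theta(0)}{2\xi}+\frac{4\alpha\nabla_\theta L(\theta(0))}{1-\mu}\sqrt{1+\frac{\theta(0)^2}{4\xi^2}}\right).$$

*Then $\phi(\infty)$ is finite, and there is a vector $\varepsilon=\mathcal O(\eta^2)$ such that*

$$\theta(\infty)=\arg\min_\theta\ Q_{\bar\xi(\infty)}(\theta)-\theta^T(\mathcal R+\varepsilon)\quad\text{s.t. }X\theta=y. \tag{5}$$

*Deleting $\varepsilon$ moves the minimizer by $\mathcal O(\eta^2)$.*

**Remark (the sign).** Eq. (8) of the source paper prints $+\theta^T\mathcal R$, while its derivation, in its Eq. (51), has the minus sign used here. For unbiased initialization, $u(0)=v(0)$, our proof gives the theorem with either sign. For biased initialization the plus sign is false. To see this, take

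$$X=(1,0),\quad y=0,\quad u(0)=(1,2),\quad v(0)=(1,1),\quad \dot\beta(0)=0.$$

The flow is stationary at $\theta=(0,3)$, but the plus sign selects $(0,-3)$ for every $\eta$.

The same data show that the initial velocity cannot be left arbitrary. The weight $u_2$ feels no force, so $u_2(\infty)=u_2(0)+\alpha\dot u_2(0)$. An unrestricted velocity would therefore move the limit by order $\eta$.

**Remark (the initial gradient).** The proof also gives Theorem 1 with $\mathcal R^{\rm GF}$ in place of $\mathcal R$. To first order their difference lies in $V$, so it only adds a constant to the objective on $\{X\theta=y\}$. The whole first-order effect of momentum is thus the change from $\xi$ to $\bar\xi(\infty)$.

### 3.2 DYNAMICS OF THE WEIGHTS UNDER HB AND NAG FLOW

The following statements concern Eqs. (3) and (4) for sufficiently small $\alpha$. None of them assumes convergence.

**Proposition 1** (Uniform bounds). *The solution exists for all $t\ge0$ and stays in a compact set $K\subset(0,\infty)^{2d}$ independent of $\alpha$. Moreover,*

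$$\dot\beta=\mathcal O(1),\qquad \int_0^\infty\|\dot\beta\|^2dt=\mathcal O(1),\qquad\int_0^\infty L\,dt=\mathcal O(1).$$

**Proposition 2** (Dynamics of $\log\beta$). *Let $p=\dot\beta/\beta$. For every $T\ge0$,*

$$\big[\log\beta+\alpha p\big]_0^T=-\int_0^Th\,dt-\alpha\int_0^Th^2dt+\mathcal O(\alpha^2). \tag{6}$$

**Remark.** Recall that $h=(g,-g)$. The first integral in Eq. (6) is odd in $h$, so it affects only the ratio $u/v$. The second is even, so it affects only the product $uv$. This is why momentum changes the scale of the entropy but not its form.

The next proposition is not needed for Theorem 1. It shows that the convergence hypothesis holds automatically.

**Proposition 3** (Convergence). *The weights converge, and $X\theta(\infty)=y$.*

## 4 CONCLUSION

The implicit bias of HB and NAG flow follows from the sum and the difference of two logarithmic expansions, with an $\mathcal O(\eta^2)$ error over infinite time. As in the source paper, the result concerns the continuous flow. Our constants depend on the initialization, and we have not studied the regime in which $\xi$ and $\eta$ tend to zero together.

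## REFERENCES

*On the Role of Momentum in the Implicit Bias of Gradient Descent for Diagonal Linear Networks.* Manuscript (the source paper).

F. Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM J. Control Optim.*, 2000.

S. Azulay et al. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*, 2021.

U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

N. B. Kovachki and A. M. Stuart. Continuous time analysis of momentum methods. *JMLR*, 2021. arXiv:1906.04285.

B. Lyu, H. Wang, Z. Wang, and Z. Zhu. Effects of momentum in implicit bias of gradient flow for diagonal linear networks. *AAAI*, pp. 19242–19250, 2025a.

B. Lyu, X. Zhang, F. Zheng, H. Wang, Z. Wang, and Z. Zhu. Heavy-ball momentum method in continuous time and discretization error analysis. *NeurIPS*, 2025b. arXiv:2506.14806.

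A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

F. W. J. Olver. *Asymptotics and Special Functions.* Academic Press, 1974.

H. Papazov, S. Pesme, and N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*, PMLR 238:3556–3564, 2024. arXiv:2403.05293.

S. Pesme, L. Pillaud-Vivien, and N. Flammarion. Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. *NeurIPS*, 2021.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

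## APPENDIX

## DETAILED COMPARISON TO RELATED WORKS

**Comparison to the source paper.** The original argument occupies its Eqs. (17)–(63). It establishes four approximate identities, derives a second-order equation for $\theta$, and expands a square-root coefficient. It then solves two further differential equations to construct a potential in $\theta+\alpha\dot\theta$, verifies a cancellation between integrals, and treats $\phi(\infty)$ separately. Here Eqs. (9) and (10) replace that construction. Proposition 1 and one integration by parts give the finiteness of $\phi(\infty)$ and bound the discarded terms, which the original argument does not estimate.

**Comparison to Papazov et al. (2024).** Their characterization is exact and allows large inertia, which ours does not. It treats a start from rest, assumes a bounded trajectory and a nonzero limiting scale, and uses principal-value integrals for weights that cross zero. For small inertia they show that the scale never vanishes. Their formula then involves $\int p^2$, where Theorem 1 has $\int h^2$, and it also involves a trajectory-dependent perturbation of the initial point.

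To deduce Theorem 1 from their result, one would still need bounds uniform in $\alpha$ and a comparison of these two integrals. Propositions 1 and 2 are those two steps, and they suffice without the general characterization or any convergence theory.

## A PROOFS FOR SECTION 3

We prove Propositions 1 and 2 in A.1 and A.2, and Theorem 1 in A.3. The optional Proposition 3 is proved in A.4.

### A.1 PROOF OF PROPOSITION 1

*Proof.* By Eq. (2), the nonnegative energy $\frac\alpha2\|\dot\beta\|^2+\frac{L}{1-\mu}$ has derivative $-\|\dot\beta\|^2$. Its initial value is $\mathcal O(1)$. Hence the solution cannot blow up in finite time, and $\int_0^\infty\|\dot\beta\|^2dt=\mathcal O(1)$.

Write $\theta^*=z^+-z^-$ with $z=(z^+,z^-)>0$. On $(0,\infty)^{2d}$ define

$$F(\beta)=\sum_{k=1}^{2d}\Big(\tfrac12\beta_k^2-z_k\log\beta_k\Big),\qquad K=\{F\le F(\beta(0))+1\}.$$

Each summand tends to $+\infty$ at $0$ and at $\infty$, so $K$ is compact. Also,

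$$\nabla F^T(h\beta)=(\beta^2-z)^Th=(\theta-\theta^*)^Tg=\frac{4L}{1-\mu}.$$

Eq. (4) therefore gives

$$\frac{d}{dt}\Big[F+\alpha\nabla F^T\dot\beta\Big]=-\frac{4L}{1-\mu}+\alpha\,\dot\beta^T(\nabla^2F)\dot\beta. \tag{7}$$

Suppose that $\beta(t)\in K$ on $[0,T]$. On this interval $h\beta$, $\nabla F$ and $\nabla^2F$ are $\mathcal O(1)$. So is the velocity, because Eq. (4) expresses it as a weighted average:

$$\dot\beta(t)=e^{-t/\alpha}\dot\beta(0)-\int_0^t\frac{e^{-(t-s)/\alpha}}{\alpha}\,h(s)\beta(s)\,ds. \tag{8}$$

Integrating Eq. (7) and using the bound on $\int\|\dot\beta\|^2$ now yields

$$F(\beta(T))+\frac4{1-\mu}\int_0^TL\,dt=F(\beta(0))+\mathcal O(\alpha),$$

with a constant independent of $T$. For small $\alpha$ the error is below $1$, so there is no first time at which $F$ reaches $F(\beta(0))+1$. Thus $\beta$ never leaves $K$, and the bounds hold for every $T$. $\square$

### A.2 PROOF OF PROPOSITION 2

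*Proof.* Since $\ddot\beta/\beta=\dot p+p^2$, dividing Eq. (4) by $\beta$ gives the Riccati equation

$$p+h=-\alpha(\dot p+p^2). \tag{9}$$

Multiplying by $p-h$ gives $p^2=h^2-\alpha(p-h)(\dot p+p^2)$. Substituting this into Eq. (9), we obtain the exact identity

$$p+\alpha\dot p=-h-\alpha h^2+\alpha^2(p-h)(\dot p+p^2). \tag{10}$$

Integrate over $[0,T]$. The left side becomes $[\log\beta+\alpha p]_0^T$. After integration by parts, the coefficient of $\alpha^2$ is

$$\Big[\tfrac12p^2-hp\Big]_0^T+\int_0^T\big(\dot h\,p+(p-h)p^2\big)\,dt.$$

By Proposition 1, $h$ and $p$ are $\mathcal O(1)$. Both $p$ and $\dot h$ are also $\mathcal O(\|\dot\beta\|)$, since $\beta\in K$ and $h$ is a polynomial in $\beta$. The bracket is thus $\mathcal O(1)$ and the integrand is $\mathcal O(\|\dot\beta\|^2)$. By Proposition 1 again, the whole coefficient is $\mathcal O(1)$. $\square$

### A.3 PROOF OF THEOREM 1

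*Proof.* **Sum and difference.** We have $\phi(t)=2\int_0^tg^2ds$ and $\|g\|^2=\mathcal O(L)$. By Proposition 1, both $\phi(\infty)$ and $\int_0^\infty\|p\|^2dt$ are finite. We can therefore choose $T$, depending on $\alpha$, such that

$$p(T),\qquad \phi(T)-\phi(\infty),\qquad\theta(T)-\theta(\infty)$$

all have norm at most $\alpha^2$. Eq. (3) says that $p(0)=-\kappa h(0)+\mathcal O(\alpha)$. With $w=\kappa\alpha g(0)+\int_0^Tg\,dt\in V$, the two halves of Eq. (6) become

$$\begin{aligned}\log u(T)&=\log u(0)-w-\tfrac\alpha2\phi(\infty)+\mathcal O(\alpha^2),\\ \log v(T)&=\log v(0)+w-\tfrac\alpha2\phi(\infty)+\mathcal O(\alpha^2).\end{aligned} \tag{11}$$

Their sum is $\log(u(T)v(T))=\log\bar\xi(\infty)+\mathcal O(\alpha^2)$. To use their difference, note that $\theta=u^2-v^2$ is equivalent to

$$\log\frac uv=\operatorname{arcsinh}\frac{\theta}{2uv}.$$

At time $0$ the right side equals $4\mathcal R^{\rm GF}$. It is a smooth function of $(\theta,\log(uv))$, and at time $T$ this pair is $\mathcal O(1)$ and within $\mathcal O(\alpha^2)$ of $(\theta(\infty),\log\bar\xi(\infty))$. Hence

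$$\nabla Q_{\bar\xi(\infty)}(\theta(\infty))=\frac14\log\frac{u(T)}{v(T)}+\mathcal O(\alpha^2)=\mathcal R^{\rm GF}-\frac w2+\mathcal O(\alpha^2). \tag{12}$$

**Optimality.** Taylor's formula $\operatorname{arcsinh}(a+s\sqrt{1+a^2})=\operatorname{arcsinh}a+s+\mathcal O(s^2)$ gives

$$\mathcal R=\mathcal R^{\rm GF}+\tfrac\alpha2g(0)+\mathcal O(\alpha^2).$$

Since $w,g(0)\in V$, Eq. (12) provides a vector $\varepsilon=\mathcal O(\alpha^2)$ with

$$\nabla Q_{\bar\xi(\infty)}(\theta(\infty))-\mathcal R-\varepsilon\in V=(\ker X)^\perp.$$

Together with $X\theta(\infty)=y$, this is the optimality condition for the strictly convex problem (5), which proves Eq. (5).

**Deleting $\varepsilon$.** Let $J(\theta)=Q_{\bar\xi(\infty)}(\theta)-\theta^T\mathcal R$. Its Hessian is diagonal, with entries $\frac14(\theta_j^2+4\bar\xi_j(\infty)^2)^{-1/2}$. Since $\theta(\infty)=\mathcal O(1)$ and $\bar\xi(\infty)\le\xi$, these entries are at least some $c>0$, independent of $\alpha$, on the unit ball around $\theta(\infty)$. For $\delta\in\ker X$ with $2\|\varepsilon\|/c<\|\delta\|\le1$, it follows that

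$$J(\theta(\infty)+\delta)-J(\theta(\infty))\ge\varepsilon^T\delta+\tfrac c2\|\delta\|^2>0.$$

For small $\alpha$ we have $2\|\varepsilon\|/c<1$. By convexity, the constrained minimizer of $J$ then exists and lies within $2\|\varepsilon\|/c=\mathcal O(\eta^2)$ of $\theta(\infty)$. $\square$

The only property of $\mathcal R$ used above is that it lies within $\mathcal O(\alpha^2)$ of $\mathcal R^{\rm GF}+V$. This also holds for $\mathcal R^{\rm GF}$, and for $-\mathcal R$ when $\theta(0)=0$, which justifies the two remarks in Section 3.1.

### A.4 PROOF OF PROPOSITION 3

*Proof.* By Proposition 1, $L$ is integrable in time and has a bounded time derivative, so $L\to0$. Then $h\to0$, and Eq. (8) gives $p\to0$. Integrating Eq. (9) shows that

$$\log\beta(t)+\int_0^th\,ds=\log\beta(0)-\alpha\big[p\big]_0^t-\alpha\int_0^tp^2ds,$$

and the right side converges as $t\to\infty$. The integral on the left lies in the closed subspace $\{(w,-w):w\in V\}$. So any two limit points $\beta',\beta''\in K$ satisfy $\log\beta'-\log\beta''=(w,-w)$ for some $w\in V$. Their predictors $\theta'$ and $\theta''$ both interpolate, and therefore

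$$(\log\beta'-\log\beta'')^T\big((\beta')^2-(\beta'')^2\big)=w^T(\theta'-\theta'')=0.$$

Every summand on the left is nonnegative and vanishes only when $\beta'_k=\beta''_k$. The trajectory thus has a single limit point in the compact set $K$, and it converges. $\square$
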